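# Minimum-Volume Enclosing Ellipsoids and Core Sets: A One-Stage Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ be a set of $n$ points whose affine hull is $\mathbb R^d$, let $\epsilon>0$, and put $\delta=(1+\epsilon)^{2/(d+1)}-1$. Kumar and Yildirim showed that their first-order algorithm computes a $(1+\epsilon)$-approximation to the minimum-volume enclosing ellipsoid of $\mathcal S$ in $O(nd^2(1/\delta+\log 2d))$ arithmetic operations, together with an $\epsilon$-core set of size $O(d(1/\delta+\log 2d))$. We give a short, self-contained proof of this theorem, for the same algorithm and every $\epsilon>0$. One inequality, valid at any distance from the optimum, reduces the iteration count to a single telescoping sum. The same proof shows that the line search can be replaced by a step length fixed in advance.

**Key Words.** Löwner ellipsoids, core sets, Frank–Wolfe method, approximation algorithms.

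## 1. Introduction

Let $\mathcal S=\{p^1,\dots,p^n\}$ be a set whose affine hull is $\mathbb R^d$. We are concerned with approximating $\mathrm{MVEE}(\mathcal S)$, the ellipsoid of least volume that contains $\mathcal S$. For a symmetric positive-definite matrix $Q$ and a center $z$, we write

$$\mathcal E_{Q,z}=\{x\in\mathbb R^d:(x-z)^TQ(x-z)\le1\},\qquad \operatorname{vol}\mathcal E_{Q,z}=\eta\,(\det Q)^{-1/2},$$

with $\eta$ the volume of the unit ball. An ellipsoid $\mathcal E\supseteq\mathcal S$ is a *$(1+\epsilon)$-approximation* to $\mathrm{MVEE}(\mathcal S)$ if $\operatorname{vol}\mathcal E\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal S)$. A subset $\mathcal X\subseteq\mathcal S$ is an *$\epsilon$-core set* if some ellipsoid $\mathcal E$ satisfies

$$\mathcal S\subseteq\mathcal E,\qquad \operatorname{vol}\mathcal E\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal X).\tag{1}$$

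Kumar and Yildirim (Ref. 1, Theorems 4.2 and 4.3) proved that the Khachiyan algorithm (Ref. 2), suitably initialized, finds such $\mathcal E$ and $\mathcal X$ in

$$O\big(nd^2(1/\delta+\log 2d)\big)\ \text{operations, with}\ \ |\mathcal X|=O\big(d(1/\delta+\log 2d)\big),\tag{2}$$

where $\delta:=(1+\epsilon)^{2/(d+1)}-1$. We write $\log 2d$ for their $\log d$ to include $d=1$.

Their proof lifts the problem to $\mathbb R^{d+1}$ and uses its dual and the optimality conditions. It bounds the initial error by the theorems of John (Ref. 3) and of Betke and Henk (Ref. 4). It then invokes Khachiyan's iteration count, which has two stages. The first brings the error below 1. The second estimates the cost of halving the error and sums over successive halvings.

Several related analyses have appeared since. Todd and Yildirim (Ref. 5) and Todd (Ref. 6) retain the two-stage count; Ref. 6 has $\log\log d$ in place of $\log d$. Zhao and Freund (Ref. 7) extend Khachiyan's analysis to logarithmically homogeneous barriers by means of self-concordance. Two other algorithms, stated for centrally symmetric sets, have short analyses that do not yield (2). The fixed-point iteration analyzed by Cohen, Cousins, Lee, and Yang (Ref. 8) incurs a factor $\log(n/d)$ and does not produce sparse weights. The local search of Bhaskara, Mahabadi, and Vakilian (Ref. 9) removes the logarithmic term from the size of the core set, but the running time proved for it is of higher order in $d$ and $1/\delta$.

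The Khachiyan algorithm is a Frank–Wolfe method. For objectives of bounded curvature, such methods have a familiar short analysis: compare each step with one of predetermined length, and solve the resulting linear recurrence (Refs. 10–12). The curvature of the log-determinant is unbounded, so that analysis does not apply directly. Its extension to self-concordant objectives in Ref. 13 has constants that depend on the instance.

In this paper, we show that the short analysis does apply when the error is measured on a logarithmic scale. If $\rho$ is the squared factor by which the trial ellipsoid must be dilated to cover $\mathcal S$, then a step of length $\beta\le1/(d+1)$ raises the normalized log-determinant by at least

$$\beta\log\rho-(d+1)\beta^2.\tag{3}$$

The quadratic term does not involve $\rho$. Large and small errors therefore need no separate treatment, and one telescoping sum replaces both stages and the halving argument. We have not seen (3) used for this problem before.

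The rest of the proof follows from the arithmetic-geometric mean inequality and standard matrix identities. It needs no lifting, optimal dual solution, or optimality conditions, and none of the results of Refs. 1–4.

Section 2 compares ellipsoids with covariance matrices, and Section 3 applies the comparison to the starting point. Section 4 proves (3) and deduces (2). Section 5 contains closing remarks.

**1.1. Notation.** Superscripts index vectors, subscripts index their components, and $e_j$ is the $j$th unit vector. We write $A\succeq B$ if $A-B$ is positive semidefinite. Logarithms are natural. Operations are arithmetic operations and comparisons on real numbers.

## 2. Formulation

As in Ref. 1, we assume throughout:

**(A1)** No hyperplane of $\mathbb R^d$ contains $\mathcal S$. In particular, $n>d$.

A *weight vector* is a vector $u\in\mathbb R^n$ with nonnegative components that sum to 1. Its support, mean, and covariance matrix are

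$$\mathcal X(u):=\{p^k:u_k>0\},\qquad c(u):=\sum_k u_kp^k,\qquad C(u):=\sum_k u_k\,(p^k-c(u))(p^k-c(u))^T.$$

We omit the argument $u$ when it is clear. For every $z\in\mathbb R^d$, expanding the product gives

$$\sum_k u_k(p^k-z)(p^k-z)^T=C+(c-z)(c-z)^T.\tag{4}$$

The next lemma is the classical weak duality between enclosing ellipsoids and designs (see Refs. 6, 14).

**Lemma 2.1.** If $u$ is a weight vector and $\mathcal X(u)\subseteq\mathcal E_{Q,z}$, then $\det(dC(u))\le1/\det Q$.

**Proof.** The eigenvalues of $QC$ are nonnegative. By (4) and the arithmetic-geometric mean inequality,

$$1\ \ge\ \sum_k u_k(p^k-z)^TQ(p^k-z)\ \ge\ \operatorname{trace}(QC)\ \ge\ d\,(\det Q\,\det C)^{1/d}.\qquad\square$$

Call $u$ *nondegenerate* if $C(u)$ is positive definite. For such $u$, define

$$\nu(u):=\frac1d\log\det C,\qquad \rho(u):=\frac1d\max_k\,(p^k-c)^TC^{-1}(p^k-c),\qquad \mathcal E(u):=\mathcal E_{(d\rho C)^{-1},\,c}.\tag{5}$$

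By construction, $\mathcal E(u)$ contains $\mathcal S$ and has volume $\rho^{d/2}\,\eta\det(dC)^{1/2}$. Lemma 2.1, applied to $u$ and $\mathrm{MVEE}(\mathcal X(u))$, gives

$$\operatorname{vol}\mathcal E(u)\le\rho(u)^{d/2}\operatorname{vol}\mathrm{MVEE}(\mathcal X(u)).\tag{6}$$

Applied to any nondegenerate weight vector $w$ and the ellipsoid $\mathcal E(u)$, it gives

$$\nu(w)-\nu(u)\le\log\rho(u).\tag{7}$$

## 3. Initial Volume Approximation

We use the initialization of Ref. 1, which is based on the construction of Ref. 4.

**Algorithm 3.1.** Initial weights.

- Step 1. For $i=1,\dots,d$, choose any $b^i\ne0$ orthogonal to $v^1,\dots,v^{i-1}$. Let $x^i$ maximize and $y^i$ minimize $(b^i)^Tp$ over $p\in\mathcal S$, and set $v^i:=x^i-y^i$.
- Step 2. Let $\mathcal X_0:=\{x^1,y^1,\dots,x^d,y^d\}$ if $n>2d$, and $\mathcal X_0:=\mathcal S$ otherwise. Return the weight vector $u^0$ that is uniform on $\mathcal X_0$.

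**Lemma 3.1.** Algorithm 3.1 takes $O(nd^2)$ operations. Its output $u^0$ is nondegenerate, and every nondegenerate weight vector $w$ satisfies

$$\nu(w)-\nu(u^0)\le2\log 2d.\tag{8}$$

**Proof.** Each of the $d$ rounds spends $O(nd)$ operations on scanning $\mathcal S$ and $O(d^2)$ on updating a basis of the orthogonal complement.

By (A1), $(b^i)^Tv^i>0$, so we may scale $b^i$ to make $(b^i)^Tv^i=1$. Let $B$ and $V$ be the matrices with columns $b^i$ and $v^i$. Then $B^TV$ is triangular with unit diagonal, so $\det B\det V=1$. For all $p\in\mathcal S$ and all $i$, we have $|(b^i)^T(p-p^1)|\le1$. Hence $\mathcal S\subseteq\mathcal E_{BB^T/d,\;p^1}$, and Lemma 2.1 yields

$$\det C(w)\le(\det V)^2.$$

Next, averaging (4) over $z=p^j$ with weights $u^0_j$ gives

$$C(u^0)=\sum_{j<k}u^0_ju^0_k\,(p^j-p^k)(p^j-p^k)^T\ \succeq\ (2d)^{-2}\,VV^T.$$

Here we kept only the pairs $\{x^i,y^i\}$, which are distinct because $V$ is nonsingular, and used $|\mathcal X_0|\le2d$. Thus $\det C(u^0)\ge(2d)^{-2d}(\det V)^2>0$, and (8) follows. $\square$

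## 4. First-Order Algorithm

**4.1. One Step.** Let $u$ be nondegenerate, let $j$ attain the maximum in (5), and put $v:=p^j-c$. For $\beta\in[0,1)$, the weight vector

$$u^+:=(1-\beta)u+\beta e_j$$

has mean $c+\beta v$. Its second moment about $c$ is $(1-\beta)C+\beta vv^T$, so (4) gives

$$C(u^+)=(1-\beta)(C+\beta vv^T).\tag{9}$$

In particular, $u^+$ is nondegenerate. Since $\det(C+\beta vv^T)=(1+\beta v^TC^{-1}v)\det C$ and $v^TC^{-1}v=d\rho$, we have

$$\nu(u^+)-\nu(u)=\log(1-\beta)+\frac1d\log(1+d\beta\rho).\tag{10}$$

**Lemma 4.1.** If $0\le\beta\le1/(d+1)$, then

$$\nu(u^+)-\nu(u)\ge\beta\log\rho(u)-(d+1)\beta^2.$$

**Proof.** Put $\alpha:=d\beta<1$. The number $1+\alpha\rho$ is the average of $\rho$ and $1/(1-\alpha)$ with weights $\alpha$ and $1-\alpha$. By concavity of the logarithm,

$$\log(1+\alpha\rho)\ \ge\ \alpha\log\rho-(1-\alpha)\log(1-\alpha)\ \ge\ \alpha\log\rho+\alpha-\alpha^2.$$

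Divide by $d$ and add the inequality $\log(1-\beta)\ge-\beta-\beta^2$, which holds for $0\le\beta\le1/2$. The claim follows from (10). $\square$

**4.2. The Algorithm and Its Analysis.** For $\rho>1$, the right-hand side of (10) is concave in $\beta$, and its derivative vanishes at $\beta=(\rho-1)/[(d+1)\rho]\in(0,1)$. This maximizer is rule (a) below. With rule (a), the following is Algorithm 4.2 of Ref. 1; Remark 4.1 translates the notation.

**Algorithm 4.1.** Approximate ellipsoid and core set.

- Step 0. Given $\mathcal S$ and $\epsilon>0$, obtain $u^0$ from Algorithm 3.1 and set $i\leftarrow0$.
- Step 1. Compute $\rho_i:=\rho(u^i)$ and an index $j$ attaining the maximum in (5).
- Step 2. If $[(1+d\rho_i)/(d+1)]^{d+1}\le(1+\epsilon)^2$, return $\mathcal E:=\mathcal E(u^i)$ and $\mathcal X:=\mathcal X(u^i)$.
- Step 3. Choose $\beta$ by one of the rules

$$\text{(a)}\quad\beta=\frac{\rho_i-1}{(d+1)\rho_i},\qquad\qquad\text{(b)}\quad\beta=\frac4{i+4(d+1)}.$$

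- Step 4. Set $u^{i+1}\leftarrow(1-\beta)u^i+\beta e_j$ and $i\leftarrow i+1$. Go to Step 1.

**Theorem 4.1.** Assume (A1), let $\epsilon>0$, and put $\delta=(1+\epsilon)^{2/(d+1)}-1$ and $\tau:=\log(1+\delta)$. With either rule, Algorithm 4.1 stops after at most

$$(d+1)\max\{32/\tau,\ 2\log 2d\}\tag{11}$$

updates and returns a $(1+\epsilon)$-approximation to $\mathrm{MVEE}(\mathcal S)$. It takes $O(nd^2(1/\delta+\log 2d))$ operations, and $O(nd^3/\epsilon)$ operations if $\epsilon\le1$.

**Proof.** *Number of updates.* Suppose that at least $N\ge1$ updates are made, and define

$$\gamma_i:=\tau+\nu(u^N)-\nu(u^i),\qquad m_i:=i+4(d+1),\qquad i=0,\dots,N.$$

Then $\gamma_N=\tau$, and $\gamma_0\le\tau+2\log 2d$ by (8).

Let $i<N$. The test in Step 2 fails, so $1+d\rho_i>(d+1)(1+\delta)$, and hence $\tau<\log\rho_i$. Adding (7), with $w=u^N$ and $u=u^i$, gives

$$\gamma_i\le2\log\rho_i.$$

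Either rule increases $\nu$ at least as much as the step $\beta=4/m_i\le1/(d+1)$ does. By Lemma 4.1,

$$\gamma_{i+1}\ \le\ \gamma_i-\frac4{m_i}\log\rho_i+\frac{16(d+1)}{m_i^2}\ \le\ \Big(1-\frac2{m_i}\Big)\gamma_i+\frac{16(d+1)}{m_i^2}.$$

Put $\omega_i:=(m_i-1)(m_i-2)$ and multiply by $\omega_{i+1}=m_i(m_i-1)$ to get

$$\omega_{i+1}\gamma_{i+1}\le\omega_i\gamma_i+16(d+1).$$

Summing over $i<N$ gives $\omega_N\tau\le\omega_0(\tau+2\log 2d)+16(d+1)N$. Since $\omega_N-\omega_0\ge N^2$ and $\omega_0\le16(d+1)^2$, we obtain

$$\tau N^2\le16(d+1)\,\big[\,2(d+1)\log 2d+N\,\big].$$

If $N\ge2(d+1)\log 2d$, the bracket is at most $2N$, and so $N\le32(d+1)/\tau$. This proves (11).

The bound (11) is $O(d(1/\delta+\log 2d))$, because $1/\tau\le1+1/\delta$. For $\epsilon\le1$ it is $O(d^2/\epsilon)$, because $\tau=2\log(1+\epsilon)/(d+1)\ge\epsilon/(d+1)$.

*Accuracy.* At termination, the arithmetic-geometric mean inequality gives

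$$\rho_i^{\,d}\le[(1+d\rho_i)/(d+1)]^{d+1}\le(1+\epsilon)^2.$$

By (6), the returned ellipsoid $\mathcal E\supseteq\mathcal S$ satisfies

$$\operatorname{vol}\mathcal E\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal X)\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal S).\tag{12}$$

*Operations.* We store the $n$ vectors $C^{-1}p^k$, which initially cost $O(nd^2)$ operations. Their weighted average is $C^{-1}c$, so Step 1 takes $O(nd)$ operations and also supplies $C^{-1}v$. Inverting (9) by the Sherman–Morrison formula gives

$$C(u^+)^{-1}p^k=\frac1{1-\beta}\Big[C^{-1}p^k-\frac{\beta\,v^TC^{-1}p^k}{1+d\beta\rho}\,C^{-1}v\Big],$$

so each stored vector is updated in $O(d)$ operations. An iteration therefore costs $O(nd)$, and the operation counts follow from (11) and Lemma 3.1. $\square$

**4.3. Core Set Result.**

**Theorem 4.2.** Under the assumptions of Theorem 4.1, and with either rule, the set $\mathcal X$ returned by Algorithm 4.1 is an $\epsilon$-core set of $\mathcal S$. Its size is $O(d(1/\delta+\log 2d))$, and $O(d^2/\epsilon)$ if $\epsilon\le1$.

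**Proof.** Property (1) follows from $\mathcal S\subseteq\mathcal E$ and (12). The support of $u^0$ has at most $2d$ points, each update adds at most one, and the number of updates is bounded by (11). $\square$

This completes the proof of (2). The remarks below are not used in it.

**Remark 4.1.** Ref. 1 describes its algorithm through the lifted points $q^k=[(p^k)^T,1]^T$ and the matrix $\Pi(u)=\sum_ku_kq^k(q^k)^T$. The Schur complement of the last diagonal entry of $\Pi(u)$ is $C(u)$, and block inversion gives

$$(q^k)^T\Pi(u)^{-1}q^k=1+(p^k-c)^TC^{-1}(p^k-c).$$

Both descriptions thus select the same points, and the maximum $\kappa$ of Ref. 1 equals $1+d\rho$. The step $[\kappa-(d+1)]/[(d+1)(\kappa-1)]$ used there is rule (a). The stopping condition $\kappa\le(d+1)(1+\delta)$ is our Step 2. Theorems 4.1 and 4.2 with rule (a) therefore give Theorems 4.2 and 4.3 of Ref. 1 in full.

**Remark 4.2.** For rule (a), Lemma 4.1 also gives the doubly logarithmic term of Ref. 6 in one stage. For $i<N$, put $\lambda:=\log\rho_i>0$ and compare with the step $\beta=\lambda/[(d+1)(2+\lambda)]$. This yields

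$$\gamma_i-\gamma_{i+1}\ge\frac{\beta\lambda}2=\frac{\lambda^2}{2(d+1)(2+\lambda)}.$$

Thus the $\gamma_i$ decrease to $\gamma_N=\tau>0$. Since $\lambda\ge\gamma_i/2$, each decrement is at least $\gamma_i^2/[4(d+1)(4+\gamma_i)]$. The decreasing function $4(d+1)(4/t^2+1/t)$ therefore has integral at least 1 over each interval $[\gamma_{i+1},\gamma_i]$. Using $\gamma_0/\tau\le(1+2\log 2d)(1+1/\tau)$, we get

$$N\le4(d+1)\Big(\frac4\tau+\log\frac{\gamma_0}\tau\Big)\le4(d+1)\Big(\frac5\tau+\log(1+2\log 2d)\Big).$$

**Remark 4.3.** In optimal design, the exact step goes back to Fedorov (Ref. 15) and predetermined steps to Wynn (Ref. 16). The identity (10) and the rank-one update of the inverse are standard (Refs. 2, 6, 15). Solving the recurrence with quadratic weights is a standard device in the Frank–Wolfe literature. Our contribution is Lemma 4.1 and its use to obtain (2) from a single such recurrence.

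## 5. Conclusions and Future Work

The complexity and core set bounds of Kumar and Yildirim follow from three elementary lemmas and one telescoping sum. The line search enters only through the fact that it does no worse than a prescribed step, so the bounds hold for that step as well.

Lemma 4.1 uses the rank-one form of the update. It would be interesting to know whether a similar inequality shortens the analysis of the general barrier problems of Ref. 7, or of the variant with away steps in Ref. 5.
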